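# Consistent Interpolating Boosting via Random Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothers and certain forests are known to generalize while fitting noisy labels exactly, whereas the classical consistency theorems for boosting rely on early stopping or other regularization. We study AdaBoost when its weak learner must compete, in every round, with one random guess. For any fixed base class of finite VC dimension with dense span, such as decision trees of a fixed size, the ensemble interpolates after $12n\log n$ rounds and is Bayes consistent uniformly over all later rounds. No parameter is tuned and no density is assumed. The normalized vote converges to the regression function, at a polynomial rate under a polynomial approximation condition. For trees we also determine every consistent schedule: stopping after $T_n\to\infty$ rounds is consistent for all regression functions if and only if $T_n/n$ has no limit point in $(0,\infty)$. The main tool is an entropy inequality for the fluctuations of the boosting weights.

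## 1 Introduction

Boosting often keeps improving long after its training error has reached zero. Wyner et al. [27] attribute this to self-averaging: late rounds fit the noise locally and cancel elsewhere. Wang and Scott [26] gave theoretical support to this view with a consistent interpolating ensemble on the sphere. Their ensemble is infinite, its partitions ignore the data, and the guarantee requires a density. They asked whether some variant of boosting can be both interpolating and consistent.

We answer this question for every base class of the kind used in the theory of early stopping. The algorithm takes literally the requirement that a weak classifier be better than random guessing. In each round it draws one random classifier, and uses it if it beats the weak learner. Over time, the guesses absorb the label noise at the training points and cancel at test points. Meanwhile, the greedily fitted classifiers converge to the regression function.

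### 1.1 Problem statement

Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, and let $D^n=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample. Write $\mu$ for the law of $X$ and $m(x)=\mathbb E[Y\mid X=x]$. The probability that $\operatorname{sgn}F$ misclassifies a test example is $\operatorname{err}(F)$, and the Bayes error is $\operatorname{err}^*$.

The *edge* of a classifier $h$ under probability weights $w_1,\dots,w_n$ is $\sum_iw_iY_ih(X_i)$. We fix a class $\mathcal H=-\mathcal H$ of $\pm1$-valued classifiers with finite VC dimension. For measurability, we assume that its members are pointwise limits of sequences from one countable subclass. A *weak learner* is a measurable map from weighted samples to $\mathcal H$ whose output has at least $\kappa$ times the best edge in $\mathcal H$. Here $\kappa\in(0,1]$ is fixed.

**Main problem.** Given $\mathcal H$ and a weak learner, find a boosting procedure $F_1,F_2,\dots$ such that, for all sufficiently large $T$ simultaneously, $\operatorname{sgn}F_T$ fits the sample exactly and $\operatorname{err}(F_T)$ approaches $\operatorname{err}^*$ as $n\to\infty$.

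Ordinary AdaBoost [9] does not solve this problem. On the line, with stumps that split midway between observations, every interpolating ensemble is the nearest neighbor rule; see Jiang [12].

### 1.2 Outline of approach and contributions

A random guess has an edge of order at least $n^{-1/2}$. Competing with it therefore limits the normalized $\ell_1$ norm of the $\mathcal H$-part of the ensemble to $O(\sqrt n)$. The usual margin bounds are vacuous at this scale, but uniform convergence still holds, by the entropy bound for convex hulls.

The harder task is to show that the $\mathcal H$-part nearly minimizes an empirical loss. The standard analysis of AdaBoost's step size loses a factor of two in the margin [21], and with noisy labels a constant factor is too much to lose. We recover it by showing that the guesses force the weights to fluctuate, and that a function of low complexity cannot suppress these fluctuations.

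**Our contributions.** Section 3 defines the algorithm and states a finite-sample guarantee that is uniform in the number of rounds (Theorem 3.3). Section 4 proves it through a fluctuation inequality (Proposition 4.3). Section 5 specializes to trees and to the sphere, and characterizes the consistent stopping schedules (Theorem 5.2).

### 1.3 Related work

**Interpolating ensembles.** The ensemble of [26] realizes the Hilbert kernel of Devroye, Györfi and Krzyżak [6], which converges at a logarithmic rate [20]. Arnould, Boyer and Scornet [1] proved that interpolating median forests are consistent for uniform features and smooth regression functions, also at a logarithmic rate. Neither method uses the labels to build its partitions.

**Consistency of boosting.** Consistency under early stopping or norm constraints was established in [13, 17, 29]. Closest to our setting, Bartlett and Traskin [4] treat VC classes with a rich span and stop AdaBoost after $n^{1-\epsilon}$ rounds. These results do not cover interpolation of noise.

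**Boosting in high dimension.** Interpolating boosting and maximum $\ell_1$-margin classifiers have been analyzed in linear models whose dimension grows with $n$ [5, 16, 22]. In particular, Stojanovic, Donhauser and Yang [22] prove benign overfitting for Gaussian features. Su, Li and Liu [23] study $\ell_2$-boosting and describe the extension to adaptive trees as open.

**Noise as a regularizer.** Giving each example a private coordinate is a classical way to turn a soft margin into a hard one [10]. Irrelevant features and spiky kernels play a similar role in regression [3, 11, 14] and in bagging [19]. Thomas et al. [24] stop boosting when an artificial noise variable is first selected. Our algorithm continues from that point.

**Techniques.** Lemma 4.2 is a discrete form of the entropy production bounds of stochastic thermodynamics; see Aurell et al. [2]. We connect it to boosting using Lindeberg's replacement method and Maurey's sampling argument.

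## 2 Background on Entropy and Martingales

For $a,b\in\mathbb R^n$, put $\langle a,b\rangle=\frac1n\sum_ia_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_1=\frac1n\sum_i|a_i|$. Operations on vectors are coordinatewise. Inside these expressions, $Y$ is the label vector and a function stands for its values on the sample. Norms over a test example are written $\|\cdot\|_{L^p}$.

Let $[x]$ denote $x$ clipped to $[-1,1]$. Let $\|f\|_{\mathcal H}$ be the infimum of $\sum_j|s_j|$ over finite expansions $f=\sum_js_jh_j$ with $h_j\in\mathcal H$. Unless stated otherwise, constants $c,C>0$ depend only on $\kappa$ and the VC dimension.

**Lemma 2.1.** *There is $\varrho\in(0,1)$, depending only on the VC dimension, with the following property. For $B\ge1\ge\eta>0$, $N\le n$ and $\zeta_1,\dots,\zeta_N\in\{\pm1\}^n$, the set*
$$\mathcal A=\Big\{s_0+Yf+\sum_{j=1}^Ns_j\zeta_j:\ |s_0|\le n,\ \|f\|_{\mathcal H}\le B\sqrt n,\ |s_1|,\dots,|s_N|\le1\Big\}$$
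*has an $\eta$-net in $\|\cdot\|$ of log-cardinality at most*
$$H=C(B/\eta)^2n^{1-\varrho}+C(N+1)\log(n/\eta).$$
*Suppose further that the $\zeta_j$ are uniform and independent of each other and of the data, and that $\varphi:\mathbb R\to[0,4]$ is $4$-Lipschitz. Then the supremum, over the parameters of $a\in\mathcal A$, of $|\langle1,\varphi(a)\rangle-\mathbb E\langle1,\varphi(a)\rangle|$ has mean at most $C(\eta+\sqrt{H/n})$.*

*Proof.* In $L^2$ of any probability measure, the convex hull of a VC class has $\eta$-entropy at most $C\eta^{-(2-2\varrho)}$ [25, Theorems 2.6.7 and 2.6.9]. Rescale this bound and place the $s_j$ on a grid. The second claim follows from symmetrization and the maximal inequality for a finite class. ∎

**Lemma 2.2.** *Let $(N_T)$ be a Hilbert space valued martingale with $N_0=0$. Suppose that the conditional second moment of $N_{t+1}-N_t$ is at most an adapted variable $v_t$. With probability at least $1-4\varepsilon$,*
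$$\|N_T\|\le\varepsilon\max\Big\{\sum_{t<T}v_t,\ \varepsilon^{-3}\Big\}\quad\text{for all }T.$$

*Proof.* Put $A_j=2^j\varepsilon^{-3}$ and stop just before $\sum v_t$ exceeds $2A_j$. By Doob's inequality, the stopped martingale ever exceeds $\varepsilon A_j$ in norm with probability at most $2^{1-j}\varepsilon$. Sum over $j\ge0$. ∎

For a real random variable $u$ with density $p$, let $\mathsf h(u)=-\int p\log p$ and $I(u)=\int(p')^2/p$. Suppose that $u$ has finite variance and entropy, and that $z\sim\mathcal N(0,\delta)$ is independent of $u$. Then
$$\mathsf h(u+z)-\mathsf h(u)\ge\tfrac\delta2I(u+z).\tag{1}$$
Indeed, along the heat flow the derivative of $\mathsf h$ is $I/2$ (de Bruijn's identity), and $I$ is nonincreasing [15, Ch. 17].

## 3 AdaBoost with Random Guesses

**Definition 3.1 (Guesses).** We allow either of two sequences of classifiers $g_0,g_1,\dots$.

1. *Coin guesses.* Every training or test example carries its own sequence of independent fair signs, unseen by the weak learner, and $g_t$ reads the sign with index $t$. Thus $g_t$ is a stump on a fresh irrelevant feature.
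2. *Partition guesses.* Assume that independent draws from $\mu$ are almost surely distinct. Fix a law on refining sequences of countable measurable partitions that almost surely separate any two distinct points. Independently for each $t$, draw such a sequence and take its first partition that separates all training points. Label the cells with independent fair signs to obtain $g_t$.

In both cases the vectors $\xi_t=Yg_t\in\{\pm1\}^n$ are uniform, and independent of each other and of the data. Partition guesses are ordinary functions on $\mathcal X$.

**Definition 3.2 (The algorithm).** Set $F_0=0$. For $t=0,1,\dots$, give example $i$ weight proportional to $e^{-Y_iF_t(X_i)}$. Let $h_t$ be the output of the weak learner, $\rho_t$ its edge, and $R_t$ the edge of $g_t$. Put
$$F_{t+1}=F_t+\begin{cases}\operatorname{artanh}(\rho_t)\,h_t&\text{if }|R_t|\le\rho_t,\\ [\operatorname{artanh}R_t]\,g_t&\text{otherwise.}\end{cases}$$

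These are AdaBoost's coefficients, except that the vote of a guess is capped at one. Without a cap, a guess that happened to fit the whole sample would receive an infinite vote.

We normalize the ensemble by
$$\theta_T=-\log\langle1,e^{-YF_T}\rangle.$$
If $\rho_t=1$, the algorithm halts and outputs $h_t$, as usual. We then set $\theta_T=\infty$ and $F_T/\theta_T=h_t$ for $T>t$. Finally, define the approximation error
$$\operatorname{app}(B)=\inf\{\|f-m\|_{L^2}:\|f\|_{\mathcal H}\le B\}.$$

**Theorem 3.3.** *There are constants $c,C>0$ such that the following holds for every distribution admitted by Definition 3.1. Let $n^{-c}\le\varepsilon\le c$, with $1/\varepsilon$ an integer. With probability at least $1-C\varepsilon$, simultaneously for all $T$:*

1. *We have $\theta_T\ge T/(8n)-\frac12\log(1/\varepsilon)$. If $T\ge12n\log n$, then $\operatorname{sgn}F_T$ interpolates the training data.*
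2. *If $\theta_T\ge\varepsilon^{-5}$, then*
$$(\operatorname{err}(F_T)-\operatorname{err}^*)^2\le\big\|[F_T/\theta_T]-m\big\|_{L^2}^2\le C\big(\varepsilon+\operatorname{app}(1/\varepsilon)\big).$$

*In particular, if the span of $\mathcal H$ is dense in $L^2(\mu)$, then*
$$\sup_{T\ge12n\log n}\operatorname{err}(F_T)\to\operatorname{err}^*\quad\text{in probability.}$$

The last claim follows from parts 1 and 2 by letting $n\to\infty$ and then $\varepsilon\to0$. We prove part 1 now and part 2 in Section 4.

### 3.1 Weights and progress

All processes below are stopped if the algorithm halts. Let $\mathbb E_t$ denote expectation given the data and $\xi_0,\dots,\xi_{t-1}$. Let $\alpha_t$ be the coefficient used in round $t$. Set $\gamma_t=\alpha_t$ if the guess is used, and $\gamma_t=0$ otherwise. Writing $f_T$ for the $\mathcal H$-part of $F_T$, we have
$$YF_T=Yf_T+U_T,\qquad U_T=\sum_{t<T}\gamma_t\xi_t.$$
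The weights, scaled to have mean one, are $W_t=e^{\theta_t-YF_t}$. Thus $R_t=\langle W_t,\xi_t\rangle$. Put
$$v_t=\rho_t^2+\mathbb E_tR_t^2=\rho_t^2+\|W_t\|^2/n\ge1/n,\qquad\Gamma_T=\sum_{t<T}v_t.$$

If the classifier added in round $t$ has edge $r$, then $e^{\theta_t-\theta_{t+1}}=\cosh\alpha_t-r\sinh\alpha_t$. Since $r$ has the sign of $\alpha_t$ and $|r|\ge|\tanh\alpha_t|$,
$$\theta_{t+1}-\theta_t\ge\log\cosh\alpha_t.\tag{2}$$
Convexity and the bound $\log\cosh x\ge x^2/3$ on $[-1,1]$ give $|\alpha|\le n^{-1/2}+3\sqrt n\log\cosh\alpha$. Hence
$$\sum_{s\le t<T}|\alpha_t|\le\sqrt n\big(\Gamma_T-\Gamma_s+3(\theta_T-\theta_s)\big).\tag{3}$$

As $\tanh^2 1>1/2$, we have $\tanh^2\alpha_t\ge(\rho_t^2+R_t^2)/4$. By (2),
$$\mathbb E_te^{-2(\theta_{t+1}-\theta_t)}\le1-v_t/4.\tag{4}$$
So $e^{\Gamma_T/4-2\theta_T}$ is a nonnegative supermartingale. With probability at least $1-\varepsilon$,
$$T/n\le\Gamma_T\le8\theta_T+4\log(1/\varepsilon)\quad\text{for all }T\text{ before halting}.\tag{5}$$
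This proves part 1, because $\theta_T>\log n$ forces $Y_iF_T(X_i)>0$ for every $i$.

## 4 Proof of Theorem 3.3

The first subsection computes the average effect of a guess. The second proves an inequality for a one-dimensional model of a single margin, and the third transfers it to the algorithm. The last subsection deduces that $[f_T/\theta_T]$ nearly minimizes the squared loss.

Throughout, set
$$M=n^{\min\{\varrho,1/50\}},\qquad L=\varepsilon^{-2},\qquad\delta=\varepsilon^{18},\qquad K=L/\delta.$$
The symbol $\Pi$ denotes a quantity of the form $C\varepsilon^{-C}$, and may change between occurrences. Taking $c$ small in Theorem 3.3 ensures that $n$ is large, and that $\log n$ and every occurrence of $\Pi$ are at most $M^{1/8}$.

### 4.1 The drift of a guess

Let $\sigma_t^2=\mathbb E_t\gamma_t^2$ and $D_t=\mathbb E_t[\gamma_t\xi_t]$. Since $|\gamma_t|\le2|R_t|$, the Khintchine and Bessel inequalities give
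$$\sigma_t^2\le4v_t,\qquad\mathbb E_t\gamma_t^4\le Cv_t^2,\qquad\|D_t\|\le\sigma_t/\sqrt n.\tag{6}$$
Call round $t$ *tame* if $v_t\le M/n$, and *wild* otherwise. The type of a round is known before $\xi_t$ is drawn. In a wild round, (6) gives $\|D_t\|\le2v_t/\sqrt M$.

**Lemma 4.1.** *In a tame round, let $\widehat W_t=\min\{W_t,M^2\}$. Then $\|W_t-\widehat W_t\|_1\le1/M$. Moreover, there is $c_t\in[1/n,2]$, determined by the past, such that $b_t=c_t\widehat W_t$ satisfies*
$$\|b_t\|^2\le\langle b_t,1\rangle\le1,\qquad\|D_t-\sigma_t^2b_t\|_1\le Cv_t/\sqrt M.$$

*Proof sketch.* If $\xi_t$ were Gaussian, $D_t$ would be proportional to $W_t$. Appendix A.1 gives the full proof for signs, using smoothing and anticoncentration. ∎

A primed sum runs over tame rounds only. Define the accumulated variance and drift
$$S_T=\sum\nolimits'_{t<T}\sigma_t^2,\qquad V_T=\sum\nolimits'_{t<T}\sigma_t^2b_t.$$

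### 4.2 An entropy inequality

Given $a,z\in\mathbb R^K$, set $\nu_0=0$ and, for $k=1,\dots,K$,
$$u_k=z_1+\dots+z_k+\nu_{k-1},\qquad r_k=e^{a_k-u_k},\qquad\nu_k=\nu_{k-1}+\log(1+\delta r_k).\tag{7}$$
Here $u_k$ models the guesses' contribution to one margin, and $r_k$ models its drift. The input $a_k$ represents all other influences on the weight. With $\beta(r)=r/(1+\varepsilon r)$ and $\lambda\in[0,2]$, define
$$G(a,z,\lambda)=\nu_K+2\delta\sum_{k=1}^K\Big((\beta(r_k)-\lambda/2)^2-r_k\beta'(r_k)\Big).$$

**Lemma 4.2.**

1. *For fixed $a,\lambda$ and independent $z_k\sim\mathcal N(0,\delta)$, we have $\mathbb EG\ge-\frac12(1+\log K)\ge-C\varepsilon L$.*
2. *For all inputs, $G\le\delta\sum_k(2r_k^2-r_k-2\lambda r_k+\lambda^2/2+8\varepsilon r_k^2)$.*
3. *$G$ is $CL\varepsilon^{-2}$-Lipschitz for the norm $\max_k|a_k|+\sum_k|z_k|+|\lambda|$.*

*Proof.* We have $u_{k+1}=\phi_k(u_k)+z_{k+1}$, where $\phi_k(u)=\log(e^u+\delta e^{a_k})$. Since $\phi_k'(u_k)=1/(1+\delta r_k)$, a change of variables and (1) give
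$$\tfrac\delta2I(u_{k+1})\le\mathsf h(u_{k+1})-\mathsf h(u_k)+\mathbb E\log(1+\delta r_k).$$
Each $\phi_k$ is $1$-Lipschitz, so $\operatorname{Var}u_K\le K\delta$. As $u_1\sim\mathcal N(0,\delta)$, it follows that $\mathsf h(u_K)-\mathsf h(u_1)\le\frac12\log K$. Also $\delta I(u_1)=1$. Summing gives
$$\tfrac\delta2\sum_{k=1}^KI(u_k)\le\tfrac12(1+\log K)+\mathbb E\nu_K.$$
Let $p_k$ be the density of $u_k$. Integration by parts yields
$$2\,\mathbb E\,r_k\beta'(r_k)=2\,\mathbb E\Big[(\beta(r_k)-\lambda/2)\frac{p_k'(u_k)}{p_k(u_k)}\Big]\le2\,\mathbb E(\beta(r_k)-\lambda/2)^2+\tfrac12I(u_k).$$
The last two displays prove part 1.

Part 2 follows from $r-\varepsilon r^2\le\beta(r)\le r$, from $r\beta'(r)\ge r-2\varepsilon r^2$, and from $\nu_K\le\delta\sum_kr_k$.

For part 3, solve (7) to get $e^{\nu_k}=1+\delta\sum_{j\le k}e^{a_j-z_1-\dots-z_j}$. Thus $\nu_k$ is $1$-Lipschitz and $\log r_k$ is $2$-Lipschitz in the stated norm. Each summand of $G$ is $C\varepsilon^{-2}$-Lipschitz in $(\log r_k,\lambda)$, and $K\delta=L$. ∎

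### 4.3 The fluctuation inequality

Let $\ell=1-Ym$, and define the test vectors
$$\Lambda=\{1-Y[f]:\|f\|_{\mathcal H}\le12\sqrt n\}\cup\{\ell\}\subseteq[0,2]^n.$$

**Proposition 4.3.** *With probability at least $1-C\varepsilon$, for all $T$ and all $\lambda\in\Lambda$,*
$$\langle2\lambda-1,V_T\rangle\le\tfrac12\|\lambda\|^2S_T+C\varepsilon(\Gamma_T+\theta_T+\varepsilon^{-5}).$$

*Proof sketch.* The full proof is in Appendix A.2. Over a window in which $S$ grows by $L$, each coordinate approximately follows (7). The inputs $a$ depend on the noise, but they range over a set of entropy $o(n)$. A union bound therefore allows us to apply part 1 of Lemma 4.2. Part 2 and the inequality $\|b_t\|^2\le\langle b_t,1\rangle$ then give the claim. ∎

### 4.4 Finishing the proof of Theorem 3.3

We intersect a fixed number of events, each of probability at least $1-C\varepsilon$ and none depending on $T$. Suppose that $\varepsilon^{-5}\le\theta_T<\infty$, and write $\theta=\theta_T$. By (5) and (3),
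$$\Gamma_T\le9\theta,\qquad\sum_{t<T}|\alpha_t|\le12\sqrt n\,\theta.$$
In particular, $\lambda=1-Y[f_T/\theta]$ belongs to $\Lambda$.

**Martingale terms.** Apply Lemma 2.2 to $\sum(\gamma_t\xi_t-D_t)$. Together with Lemma 4.1 and the bound on $D_t$ in wild rounds, this gives
$$\|U_T-V_T\|_1\le C\varepsilon\theta.$$
In a tame round, $\log\cosh x\ge x^2/2-x^4/12$ and (6) give $2\mathbb E_t\log\cosh\gamma_t\ge\sigma_t^2-Cv_tM/n$. Apply Lemma 2.2 to the centered sum of the variables $\log\cosh\gamma_t$ over tame rounds, and use (2). We obtain
$$S_T\le(2+C\varepsilon)\theta.$$

**The drift is balanced.** Fix $f^*$ with $\|f^*\|_{\mathcal H}\le1/\varepsilon$ and $\|f^*-m\|_{L^2}\le\operatorname{app}(1/\varepsilon)+\varepsilon$. By Chebyshev's inequality, we may assume that $\|f^*-m\|\le\operatorname{app}(1/\varepsilon)+2\varepsilon$. In a tame round, every edge in $\mathcal H$ is at most $\kappa^{-1}\sqrt{M/n}$. Hence
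$$|\langle Yf^*,b_t\rangle|\le\frac2\varepsilon\Big(\kappa^{-1}\sqrt{M/n}+\frac1M\Big)\le\varepsilon.$$
Put $\bar\varepsilon=\varepsilon+\operatorname{app}(1/\varepsilon)$. Since $\|b_t\|\le1$, it follows that $\langle Ym,V_T\rangle\le C\bar\varepsilon\theta$.

**The empirical loss.** Use Proposition 4.3 for both $\lambda$ and $\ell$:
$$2\langle\lambda,V_T\rangle=\langle2\lambda-1,V_T\rangle+\langle2\ell-1,V_T\rangle+2\langle Ym,V_T\rangle\le\theta\big(\|\lambda\|^2+\|\ell\|^2+C\bar\varepsilon\big).$$
On the other hand, $\lambda$ is $1-Yf_T/\theta$ clipped to $[0,2]$, and $\theta-Yf_T=U_T+\log W_T$. Since $\log W_T\le W_T$,
$$\theta\|\lambda\|^2\le\langle\lambda,\theta-Yf_T\rangle\le\langle\lambda,U_T\rangle+2.\tag{8}$$
The right side is at most $\langle\lambda,V_T\rangle+C\varepsilon\theta$. Combining the two bounds gives $\|\lambda\|^2\le\|\ell\|^2+C\bar\varepsilon$.

Now $\|\lambda\|^2$ and $\|\ell\|^2$ are the empirical squared losses of $[f_T/\theta]$ and $m$. To the first, apply Lemma 2.1 with $\varphi(x)=(1-[x])^2$, $N=0$ and $\eta=n^{-\varrho/4}$. To the second, apply Chebyshev's inequality. Each is then within $\varepsilon$ of its population value, so
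$$\|[f_T/\theta]-m\|_{L^2}^2\le C\bar\varepsilon.$$
If the algorithm has halted, its output has empirical loss zero, and the same argument bounds its distance to $m$.

**The guesses cancel at test points.** It remains to show that $\|\sum_{t<T}\gamma_tg_t\|_{L^1}\le C\varepsilon\theta$. By (2), $\sum_{t<T}\gamma_t^2\le3\theta$. This settles the case of coin guesses, which are orthonormal.

For partition guesses, let $q(x)$ be the probability, given the data, that $x$ shares its cell with a training point. We claim that
$$\mathbb E\int q\,d\mu\le\frac2{n+1}.\tag{9}$$
Take $n+1$ distinct points and one partition sequence. Call a point exceptional if it still shares a cell when the other $n$ are first separated. An exceptional point belongs to every unseparated pair at the last level that has such a pair. So at most two points are exceptional, and (9) follows by exchangeability.

Condition on the data and all $\xi_t$. The coefficients are then fixed, and the $g_t$ are independent with means bounded in absolute value by $q$. By Lemma 2.2 in $L^2(\mu)$, the centered sum has norm at most $3\varepsilon\theta$. By (9) and Markov's inequality, the sum of the means has $L^1$ norm at most $12\sqrt n\,\theta\cdot2/(n\varepsilon)\le\varepsilon\theta$.

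Clipping is bounded and $1$-Lipschitz, so $\|[F_T/\theta]-[f_T/\theta]\|_{L^2}^2\le C\varepsilon$. Finally, the excess error of the sign of a function is at most its $L^1$ distance to $m$. ∎

## 5 Application to Decision Trees and the Sphere

**Corollary 5.1.** *Consider either of the following settings.*

1. *$\mathcal X=\mathbb R^d$ with $d\ge1$. The class $\mathcal H$ consists of axis-parallel trees with at most $k$ leaves, for a fixed $k\ge d+1$. The partitions are the dyadic grids.*
2. *$\mathcal X=\mathbb S^d$. The class $\mathcal H$ consists of spherical cap classifiers. The partitions are generated by successive Gaussian hyperplanes, as in [26].*

*With probability tending to one, $\operatorname{sgn}F_T$ interpolates for all $T\ge12n\log n$, and it is consistent uniformly over these $T$. This holds for every distribution with coin guesses, and for every nonatomic $\mu$ with partition guesses.*

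*In setting 1, if $\mu$ is supported in $[0,1]^d$ and $m$ is Lipschitz, then the excess error is $O_P(n^{-c'})$ uniformly over $T\ge n^2$, for some $c'=c'(d,k,\kappa)>0$.*

*Proof.* An orthant classifier is a tree with $d+1$ leaves, and the indicator of a half-open box is a signed sum of $2^d$ orthant indicators. Hence trees have dense span. Caps have dense span because a finite signed measure that vanishes on all half-spaces is zero. Theorem 3.3 now applies. For Lipschitz $m$, approximation on a regular grid gives $\operatorname{app}(B)=O(B^{-1/d})$. Take $\varepsilon$ to be a small negative power of $n$. ∎

The algorithm does overfit along the way, and the next theorem says exactly when.

**Theorem 5.2.** *In setting 1, fix an admissible $\mu$ and a deterministic sequence $T_n\to\infty$. Then $\operatorname{err}(F_{T_n})\to\operatorname{err}^*$ in probability for every regression function $m$ if and only if $T_n/n$ has no limit point in $(0,\infty)$.*

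*Proof sketch.* The full proof is in Appendix A.3. For $T\ll n$, the ensemble is too small to overfit. For $T\asymp n$ and noisy labels, the guesses add test noise of the same order as the signal. For $T\gg n$, Theorem 3.3 applies. ∎

## 6 Discussion

One random competitor per round makes AdaBoost with a fixed base class both interpolating and consistent. Theorem 5.2 exhibits a double descent in the number of rounds, whose second descent comes from the self-averaging proposed in [27]. Since $[F_T/\theta_T]$ approaches $m$ while $\theta_T$ diverges, the usual logistic reading of $F_T$ tends to $0$ or $1$ wherever $m\ne0$. Mease and Wyner [18] observed such behavior for ordinary AdaBoost. For our algorithm, a linear rescaling recovers the class probabilities.

The results concern AdaBoost with capped guesses, and make no claim about ordinary AdaBoost with deep trees. The weak learner must achieve a fixed fraction of the best edge, which top-down tree heuristics need not do. The exponent in our rate is small, and we do not know the optimal one.

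## Appendix

### A.1 Proof of Lemma 4.1

Drop the index $t$. Tameness gives $\|W\|^2\le M$, and so $\|W-\widehat W\|_1\le\|W\|^2/M^2\le1/M$.

Put $Z=\sqrt nR$, $\tau=\sqrt n\rho\le\sqrt M$ and $\eta=n^{-1/5}$. Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\chi(z)=z\,\omega((|z|-\tau)/\eta)$ is smooth and nondecreasing, and $|\chi''|\le C\sqrt M/\eta^2$.

By Cauchy–Schwarz, at least $n/(4M)$ coordinates have $W_i\ge1/2$. The Littlewood–Offord inequality [7] says that a sum of $k$ random signs with coefficients at least $s$ lies in a given open interval of length $2s$ with probability at most $C/\sqrt k$. Conditioning on the other coordinates, we get $\Pr\{\tau<|Z|<\tau+\eta\}\le C\sqrt M\eta$. Also $|\gamma-R\,\mathbb I\{|R|>\rho\}|\le C|R|^3$. Therefore, by Bessel's inequality,
$$\|nD-\sqrt n\,\mathbb E[\chi(Z)\xi]\|\le\big(\mathbb E(\sqrt n\gamma-\chi(Z))^2\big)^{1/2}\le CM^{3/2}n^{-1/10}.$$

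Let $p=\mathbb E\chi'(Z)\ge0$. Averaging over $\xi_i$ and using Taylor's theorem gives
$$\big|\mathbb E[\chi(Z)\xi_i]-pW_i/\sqrt n\big|\le C\sup|\chi''|\,W_i^2/n.$$
Consequently,
$$\|nD-pW\|_1\le CM^{3/2}n^{-1/10}\le CM^{-3}.$$
With (6), this implies $p\le C\sqrt M$.

The coefficient $\gamma$ is a nondecreasing function of $R$, so $D\ge0$ coordinatewise. Also $\gamma R\le\gamma^2$, so $\langle W,D\rangle\le\sigma^2$. Thus
$$p\|\widehat W\|^2\le p\langle\widehat W,W\rangle\le n\langle\widehat W,D\rangle+C/M\le n\sigma^2+C/M.$$
Let $\bar c=\langle\widehat W,1\rangle/\|\widehat W\|^2\in[1/(2M),2]$. The last display gives $n\sigma^2\bar c\ge p-C/\sqrt M$. At the other end, $n\sigma^2\cdot(1/n)\le p+C/\sqrt M$. Hence some $c_t\in[1/n,\bar c]$ satisfies $|n\sigma^2c_t-p|\le C/\sqrt M$.

For $b=c_t\widehat W$, the condition $c_t\le\bar c$ gives $\|b\|^2\le\langle b,1\rangle\le\|b\|$, and hence $\langle b,1\rangle\le1$. Finally,
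$$n\|D-\sigma^2b\|_1\le CM^{-3}+p/M+C/\sqrt M\le C/\sqrt M.$$
Since $v\ge1/n$, the lemma follows. ∎

### A.2 Proof of Proposition 4.3

Generate the sign vectors from two independent i.i.d. lists, one consumed in tame rounds and the other in wild rounds. This does not change the law of the run. Condition on the data and on the entire wild list. In a tame round, $\xi_t$ remains uniform given the past.

Let $\tau_k=\min\{t:S_t\ge k\delta\}$. A *block* is an interval $[\tau_{k-1},\tau_k)$, and the *windows* are the successive groups of $K$ blocks. The increment $s_k$ of $S$ over a block satisfies $|s_k-\delta|\le4M/n$.

Fix one window and condition on the past at its start. Renumber its endpoints $\tau_0,\dots,\tau_K$, and let $\Delta$ denote increments from $\tau_0$. Call the window *short* if it is completed and $\Delta\Gamma_{\tau_K}+\Delta\theta_{\tau_K}\le L/\varepsilon$. We will show that, except with probability $C\varepsilon$, the window either is not short or satisfies
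$$\langle2\lambda-1,\Delta V_{\tau_K}\rangle\le\tfrac12L\|\lambda\|^2+C\varepsilon L\quad\text{for all }\lambda\in\Lambda.\tag{10}$$

In moment bounds, all sums are stopped at $\tau_K$, or just before $\Delta\Gamma$ would exceed $L/\varepsilon$. This stopping is predictable and changes nothing in a short window. Put
$$\Xi_T=\sum\nolimits'_{t<T}(\gamma_t\xi_t-D_t),\qquad z_k=\Xi_{\tau_k}-\Xi_{\tau_{k-1}},\qquad\eta=\varepsilon^3/K.$$
For vectors $a_1,\dots,a_K\in\mathbb R^n$ and $\lambda\in[0,2]^n$, let $\overline G(a,\lambda)$ be the average over $i$ of $G((a_{k,i})_k,(z_{k,i})_k,\lambda_i)$.

**Step 1: fixed inputs.** Let $e_t=|\gamma_t|^3+\sigma_t^3+(|\gamma_t|+\sigma_t)\sigma_t/\sqrt n$. Let $E$ be the event that:

- the window is short;
- $\sum'e_t\le n^{-1/4}$ over the window;
- $|\sum'\gamma_t^2-\delta|\le\eta^2$ over each block.

By (6), $\sum'e_t$ has mean at most $\Pi\sqrt{M/n}$, and the martingale $\sum'(\gamma_t^2-\sigma_t^2)$ has variance at most $\Pi M/n$. So the probability that the window is short and $E$ fails is at most $\varepsilon$. We claim that, for fixed $a$ and $\lambda$,
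$$\Pr\{E\text{ holds and }\overline G(a,\lambda)<-C\varepsilon L\}\le K\exp\big(-n/(\Pi\sqrt M)\big).\tag{11}$$

Consider block $k$, and let $\psi_1,\dots,\psi_n$ be $1$-Lipschitz functions known at its start. With $Z$ standard normal, set
$$\Psi_i(s,x)=\mathbb E\,\psi_i\big(x+\sqrt{\delta+2\eta^2-s}\,Z\big),\qquad0\le s\le\delta+\eta^2.$$
Then $\partial_s\Psi_i+\frac12\partial_x^2\Psi_i=0$ and $|\partial_x\Psi_i|\le1$. All derivatives of orders two and three are bounded by $\Pi$.

Evaluate $\Psi_i$ along the running sums, over the tame rounds of the block, of $\gamma_t^2$ and $y_{t,i}=\gamma_t\xi_{t,i}-D_{t,i}$. On $E$, its increment in round $t$ is
$$\partial_x\Psi_i\,y_{t,i}+\tfrac12\partial_x^2\Psi_i\,(y_{t,i}^2-\gamma_t^2)+O\big(\Pi(|y_{t,i}|^3+|\gamma_t|^3)\big).$$
Since $\xi_{t,i}^2=1$, (6) shows that the last two terms have average over $i$ at most $\Pi e_t$ in absolute value. Their total over the block is at most $\eta$.

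The first term averages to the centered version of $\gamma_t\langle\partial_x\Psi,\xi_t\rangle$. Its two factors have conditional sub-Gaussian norms at most $C\sqrt{v_t}$ and $C/\sqrt n$. The product is therefore subexponential with norm at most $C\sqrt{v_t/n}$ [8, §2.7]. After centering, its conditional moment generating function at $s$ is at most $\exp(Cs^2v_t/n)$ for $|s|\le cn/\sqrt M$.

Stop this martingale also when $\sum'\gamma_t^2$ exceeds $\delta+\eta^2$. It ends below $-\eta$ with probability at most
$$\exp\big(-c\eta n/\sqrt M+\Pi n/M\big)\le\exp\big(-n/(\Pi\sqrt M)\big).$$
Removing the smoothing costs at most $2\eta$ at each end of the block. So on $E$, except with the probability just displayed,
$$\frac1n\sum_i\psi_i(z_{k,i})\ge\frac1n\sum_i\mathbb E\psi_i(\sqrt\delta Z)-6\eta.$$

Apply this for $k=1,\dots,K$. For $\psi_i$, take $G$ as a function of its $k$th noise input, divided by $CL\varepsilon^{-2}$. Earlier noise inputs are fixed at their observed values, and later ones are integrated against $\mathcal N(0,\delta)$. The resulting inequalities telescope, with total error $6K\eta\cdot CL\varepsilon^{-2}\le C\varepsilon L$. Part 1 of Lemma 4.2 now gives (11).

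**Step 2: all inputs of low complexity.** A short window has at most $N=\lfloor nL/(\varepsilon M)\rfloor$ wild rounds. Form the set $\mathcal A$ of Lemma 2.1 from the next $N$ vectors of the wild list, with $B=3L/\varepsilon$. This set is known at $\tau_0$.

Take $\eta$-nets of $\log W_{\tau_0}+\mathcal A$ and of $\Lambda$. The number of choices of $(a_1,\dots,a_K,\lambda)$ from these nets has logarithm at most $\Pi(n/M)\log n\le nM^{-3/4}$. The exponent in (11) is at least $nM^{-5/8}$. By a union bound and part 3 of Lemma 4.2, except with probability $2\varepsilon$, a short window satisfies
$$\overline G(a,\lambda)\ge-C\varepsilon L\quad\text{for all }a_1,\dots,a_K\in\log W_{\tau_0}+\mathcal A\text{ and }\lambda\in\Lambda.\tag{12}$$

**Step 3: the actual inputs.** Suppose that the window is short. Given the run, choose independently in each block a tame round $t_k$, picking $t$ with probability $\sigma_t^2/s_k$. Write $b^{(k)}=b_{t_k}$, and define
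$$\widehat a_k=\log b^{(k)}+\Delta\Xi_{\tau_k}+\sum_{j<k}\log(1+\delta b^{(j)}),\qquad a_k=\log(c_{t_k}W_{t_k})+\sum\nolimits'_{\tau_0\le t<t_k}\gamma_t\xi_t.$$
With inputs $(\widehat a,z)$, recursion (7) gives exactly $r_k=b^{(k)}$. Moreover,
$$a_k=\log W_{\tau_0}+\log c_{t_k}+\Delta\theta_{t_k}-Y\Delta f_{t_k}-\sum_{\substack{\tau_0\le t<t_k\\ t\text{ wild}}}\gamma_t\xi_t,$$
so (3) shows that $a_k\in\log W_{\tau_0}+\mathcal A$. The difference between the two inputs is
$$\begin{aligned}\widehat a_k-a_k={}&\log(\widehat W_{t_k}/W_{t_k})-\sum\nolimits'_{\tau_0\le t<t_k}(D_t-\sigma_t^2b_t)\\&+(\Xi_{\tau_k}-\Xi_{t_k})+\Big(\sum_{j<k}\log(1+\delta b^{(j)})-\Delta V_{t_k}\Big).\end{aligned}$$

We bound each of the four terms in the norm $\mathbb E\|\max_k|\cdot|\|_1$, on the event that the window is short. By Lemma 4.1, the first two contribute at most $K/M$ and $\Pi/\sqrt M$.

For the third term, we use the Burkholder–Rosenthal inequality. It bounds the fourth moment of a martingale's maximum by a constant times the sum of two quantities: the second moment of its predictable variation, and the total of the fourth moments of its increments. Apply it to one coordinate of $\Xi$ in each block. The fourth moments of the block oscillations sum to at most $CK\delta^2+\Pi M/n$. So the third term contributes at most $C(L\delta)^{1/4}=C\varepsilon^4$.

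For the fourth term, the vectors $s_kb^{(k)}$ are independent given the run. They have norm at most $2\delta$ and mean $V_{\tau_k}-V_{\tau_{k-1}}$. Doob's inequality in each coordinate gives
$$\mathbb E\Big\|\max_k\Big|\delta\sum_{j\le k}b^{(j)}-\Delta V_{\tau_k}\Big|\Big\|_1\le4\delta\sqrt K+4KM/n\le C\varepsilon^8.\tag{13}$$
Replacing $\delta b^{(j)}$ by $\log(1+\delta b^{(j)})$ costs at most $K\delta^2/2$. Replacing $V_{\tau_{k-1}}$ by $V_{t_k}$ costs at most $(\sum_k\|V_{\tau_k}-V_{\tau_{k-1}}\|^2)^{1/2}\le2\delta\sqrt K$.

The four contributions total at most $C\varepsilon^4$. By Markov's inequality, except with probability $C\varepsilon$, both $\|\max_k|\widehat a_k-a_k|\|_1$ and the norm in (13) are at most $\varepsilon^3$.

Then (12) and part 3 of Lemma 4.2 give $\overline G(\widehat a,\lambda)\ge-C\varepsilon L$. Part 2 of that lemma and $\|b^{(k)}\|^2\le\langle b^{(k)},1\rangle\le1$ give
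$$\overline G(\widehat a,\lambda)\le\Big\langle1-2\lambda,\ \delta\sum_kb^{(k)}\Big\rangle+\tfrac12L\|\lambda\|^2+8\varepsilon L.$$
Replacing $\delta\sum_kb^{(k)}$ by $\Delta V_{\tau_K}$ proves (10).

**Step 4: summing the windows.** Let $J\le S_T/L$ be the number of windows completed by time $T$. At most $\varepsilon(\Gamma_T+\theta_T)/L$ of them are not short. Apply Lemma 2.2 to the centered indicators that a window is short and violates (10). With probability at least $1-4\varepsilon$, for every $J$, at most $C\varepsilon J+\varepsilon^{-2}$ of the first $J$ windows do so.

Any window, including the unfinished one, contributes at most $6L$ to $\langle2\lambda-1,V_T\rangle$. Adding the contributions and using $S_T\le4\Gamma_T$ proves the proposition. ∎

### A.3 Proof of Theorem 5.2

Write $T=T_n$ and $\mathcal E^*=\inf_f\mathbb Ee^{-Yf(X)}$, where the infimum is over measurable functions. Constants in this proof may depend on the distribution and on the sequence $T_n$.

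Two preliminary facts are needed. First, given the data and all $\xi_t$, the test values $g_t(X)$ can be coupled with fresh independent signs. The resulting change in $F_T(X)$ has conditional mean absolute value at most $2\sum|\gamma_t|\int q\,d\mu$, where $q=0$ for coin guesses. By (3), (5) and (9), this is $o_P(1)$ on any event where $\theta_T$ is bounded.

Second, for every sequence $T\to\infty$,
$$e^{-\theta_T}\le\mathcal E^*+o_P(1).\tag{14}$$
To see this, fix $0<\Theta<-\log\mathcal E^*$; if there is no such $\Theta$, (14) is trivial. Step functions on boxes are dense and closed under clipping. So there are $\eta>0$ and $f^*\in\operatorname{span}\mathcal H$ with $-\log\mathbb Ee^{-Yf^*(X)}>\Theta+2\eta$.

Fix $T_0$, and consider the event $\theta_{T_0}<\Theta$. By (2), $\sum_{t<T_0}\alpha_t^2\le C_\Theta$. The weights in these rounds are then bounded independently of $n$, so each $\gamma_t$ is $o_P(1)$. With probability tending to one, on this event Jensen's inequality gives, for $t<T_0$,
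$$\eta\le-\log\langle W_t,e^{-Y(f^*-F_t)}\rangle\le\langle W_t,Y(f^*-F_t)\rangle\le\big(\|f^*\|_{\mathcal H}+\sqrt{C_\Theta t}\big)\frac{\rho_t}\kappa+o_P(1).$$
Hence $|\alpha_t|\ge\rho_t\ge c/\sqrt{t+1}$, with $c$ independent of $T_0$. For large $T_0$ this contradicts $\sum\alpha_t^2\le C_\Theta$. Since $\theta_t$ is nondecreasing, (14) follows.

**Sufficiency.** By passing to subsequences and using Theorem 3.3, it is enough to treat $T/n\to0$. Fix $\varepsilon$. Theorem 3.3 controls the error on the event $\theta_T\ge\varepsilon^{-5}$. On the complement, $\sum\gamma_t^2\le C_\varepsilon$ and $\|f_T\|_{\mathcal H}\le\sqrt{C_\varepsilon T}$.

The rows $(X_i,Y_i,(\xi_{t,i})_{t<T})$ are i.i.d. Under the two constraints above, the margins $Yf+\sum\gamma_t\xi_t$ form a class of Rademacher complexity $O(\sqrt{T/n})$. Let $F^A$ be $F_T$ clipped to $[-A,A]$. Symmetrization, contraction and the coupling give, conditionally on the data and all $\xi_t$,
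$$\mathbb Ee^{-YF^A(X)}\le e^{-\theta_T}+e^{-A}+o_P(1)\le\mathcal E^*+e^{-A}+o_P(1).$$
The squared excess classification error is at most twice the excess exponential loss [28]. Let $n\to\infty$, then $A\to\infty$, and then $\varepsilon\to0$.

**Necessity.** Take $m\equiv1/2$, and pass to a subsequence along which $T/n$ has a finite positive limit.

*The ensemble stays bounded.* Fix a small $\varepsilon$ and work on the event of Section 4.4. Every predictor has population squared loss at least $3/4$. Uniform convergence therefore excludes halting, and gives $\|\lambda\|^2\ge1/2$ whenever $\theta_T\ge\varepsilon^{-5}$. In that case, (8), Lemma 2.2 and (6) yield
$$\theta_T/2\le2\|U_T\|+2\le C\varepsilon\theta_T+C\sqrt{T\theta_T/n}.$$
Thus $\theta_T=O_P(1)$. By (3), (5), (6) and Lemma 2.2, the quantities $\Gamma_T$, $\|U_T\|$ and $\|f_T\|_{\mathcal H}/\sqrt n$ are also $O_P(1)$. In particular, there are $O_P(n/M)$ wild rounds.

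Since $\langle1,e^{-Yf_T-U_T}\rangle\le1$, the fraction of examples with $Y_if_T(X_i)<-A$ is at most $e^{-A/2}+2\|U_T\|/A$. Apply Lemma 2.1 to a ramp function, and recall that $\Pr\{Y=-1\mid X\}=1/4$. For large $A$, with probability as close to one as desired,
$$\mu\{f_T\le A+1\}\ge1/2.\tag{15}$$

*The tame guesses contribute noise.* Let $\varphi(x)=\min\{e^{-x},4\}$. For every $x$, we have $\frac34\varphi(x)+\frac14\varphi(-x)\ge\mathcal E^*=\sqrt3/2$. Put $U'=\sum'_{t<T}\gamma_t\xi_t$. Apply Lemma 2.1 to $YF_T-U'$, taking the $\zeta_j$ from the wild list of Appendix A.2. Independent signs cannot reduce the optimal population loss, so
$$e^{-\theta_T}\ge\mathcal E^*-4\|U'\|_1-o_P(1).$$

By (4) and $v_t\ge1/n$, the increment $\theta_T-\theta_{\lfloor T/2\rfloor}$ exceeds a positive constant with probability bounded away from zero. Together with (14) at time $\lfloor T/2\rfloor$, this shows that $\Pr\{\|U'\|\ge c\}\ge c$ for large $n$.

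On the event $S_T\le s$, the drift of $U'$ has norm at most $\sqrt{Ts/n}$. Its martingale part, stopped before $S$ exceeds $s$, has second moment at most $s$. So for a small fixed $s>0$, the probability of $S_T>s$ is bounded away from zero. Finally, $\mathbb E\sum'\gamma_t^4\le CTM^2/n^2\to0$. Hence $\sum'\gamma_t^2=S_T+o_P(1)$, and the largest tame $|\gamma_t|$ is $o_P(1)$.

*Conclusion.* Condition on a run with these properties and (15), and replace the test values of the guesses by fresh signs. By the Berry–Esseen theorem, the tame sum is below $-A-3$ with probability bounded away from zero. The wild sum is independent of it and symmetric. By (15) and the coupling, $F_T(X)<0$ with probability bounded away from zero. The Bayes rule always predicts $+1$, so the expected excess error does not tend to zero. ∎
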